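# Detecting a Splice in a Stationary Gaussian Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent stretches of the same stationary Gaussian process are joined at an unknown time. We ask whether the result can be told from an uncut sample of the same length $n$. The answer depends on the number $\kappa$ for which the mean error of Whittle's approximation to the log-likelihood is $\kappa\log n+O(1)$. For $\kappa<1$ the spliced law is contiguous to the stationary one, and the splice cannot be located to within $o(n)$. For $\kappa\ge1$ the two laws are asymptotically singular, and for $\kappa>1$ the splice can be located with bounded error. We compute $\kappa$ for spectral densities with poles, zeros and jumps. For instance, a splice in fractional Gaussian noise is consistently detectable if and only if the Hurst index satisfies $|H-1/2|\ge0.4582\ldots$. For spectral densities bounded away from $0$ and $\infty$, the condition $\kappa\ge1$ also decides whether a randomly rotated sample can be told from a periodic process. For smooth spectral densities we find how many splices can be hidden.

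*Key words and phrases.* Stationary Gaussian process, sample splitting, circulant approximation, contiguity, Whittle likelihood, long memory, Fisher–Hartwig singularities.

## 1. Introduction and main results

Cutting a time series into parts and treating them as independent is a common device in statistics. Let $y(t)$, $t\in\mathbb Z$, be a real centered stationary Gaussian sequence with spectral density $f$, normalized so that the autocovariances are
$$\gamma(k)=\gamma_f(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)\,d\omega .$$
The sample $y(1),\dots,y(n)$ has law $P_n=N(0,\Gamma_n)$, where $\Gamma_n=\Gamma_n(f)$ is the Toeplitz matrix with entries $\gamma(j-k)$.

Golubev, Nussbaum and Zhou (2010), cited below as GNZ, showed that for smooth $f$ this experiment is asymptotically equivalent to Gaussian white noise. Their proof has to get around two seams. The circulant approximation of $\Gamma_n$ joins the ends of the sample, and they show that this is visible in total variation. Sample splitting cuts the series in the middle, and they discard about $\log n$ observations there to make the parts nearly independent. In both cases the position of the seam is known. We ask what remains visible when it is unknown. Define
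$$P_{n,\tau}=N(0,\Gamma_\tau\oplus\Gamma_{n-\tau}),\qquad \bar P_n=\frac1n\sum_{\tau=1}^nP_{n,\tau}.$$
Under $P_{n,\tau}$ there is a *splice* at $\tau$: the record continues with an independent copy of the same process. Can $\bar P_n$ be distinguished from $P_n$, and can $\tau$ be found?

A count of information suggests the answer. Put
$$V_n=\operatorname{tr}[\Gamma_n(f)\Gamma_n(1/f)]-n,\qquad D_n=\log\det\Gamma_n(f)-n\gamma_{\log f}(0),$$
with $V_0=D_0=0$. Whittle's approximation replaces $\Gamma_n^{-1}$ by $\Gamma_n(1/f)$ and $\log\det\Gamma_n$ by $n\gamma_{\log f}(0)$. The exact log-likelihood therefore exceeds Whittle's by $(V_n-D_n)/2$ on average. We shall see that, up to a bounded term, this is also the Kullback–Leibler divergence of $P_{n,\tau}$ from $P_n$ for $\tau$ away from the ends. It has to compete with the entropy $\log n$ of the position.

Let $\rho=\rho(f)$ be the supremum of the correlations between a linear combination of $y(t)$, $t\le0$, and one of $y(t)$, $t\ge1$. Call $f$ *regular* if $1/f$ is integrable, $\rho<1$, and for some constants $v,w$
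$$V_n=v\log n+O(1),\qquad D_n=w\log n+O(1).$$
For regular $f$ set
$$\kappa=(v-w)/2 .$$
This number is nonnegative, see (2.6).

**Theorem 1.1.** *Let $f$ be regular.*

*(i) If $\kappa=0$, then $\|\bar P_n-P_n\|_{TV}\to0$.*

*(ii) If $0<\kappa<1$, then $\bar P_n$ is contiguous to $P_n$, and*
$$0<\liminf\|\bar P_n-P_n\|_{TV}\le\limsup\|\bar P_n-P_n\|_{TV}<1 .$$

*(iii) If $\kappa\ge1$, then $\|\bar P_n-P_n\|_{TV}\to1$.*

**Theorem 1.2.** *Let $f$ be regular, let $\tau$ be uniform on $\{1,\dots,n\}$, and given $\tau$ let the data have law $P_{n,\tau}$.*

*(i) If $\kappa<1$, then $\Pr(|\hat\tau-\tau|\le r_n)\to0$ for all estimators $\hat\tau$ and all $r_n=o(n)$.*

*(ii) If $\kappa\ge1$, there is an estimator with $\hat\tau-\tau=o_P(n)$.*

*(iii) If $\kappa>1$, the maximum likelihood estimator satisfies $\hat\tau-\tau=O_P(1)$.*

To make the threshold explicit, let $\operatorname{saw}$ be the $2\pi$-periodic function equal to $(\pi-x)/2\pi$ on $(0,2\pi)$. Consider even functions of the form
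$$f(\omega)=e^{g(\omega)}\prod_{j=1}^{J}|e^{i\omega}-e^{i\omega_j}|^{-2d_j}\,e^{b_j\operatorname{saw}(\omega-\omega_j)} . \tag{1.1}$$
Here the $\omega_j$ are distinct modulo $2\pi$, $|d_j|<1/2$, $b_j\in\mathbb R$, and $g$ is real with $\sum_k|k|^s|\gamma_g(k)|<\infty$ for some $s>1$. Thus $f$ may have a pole or a zero at $\omega_j$, and a jump by the factor $e^{b_j}$.

**Proposition 1.3.** *(i) If $f$ is bounded away from $0$ and $\infty$ and $\sum_k|k|\gamma^2(k)<\infty$, then $f$ is regular with $\kappa=0$.*

*(ii) Every $f$ of the form (1.1) is regular, with*
$$\kappa=\sum_{j=1}^J\left(\frac{d_j(\cosh b_j-\cos2\pi d_j)}{\pi\sin2\pi d_j}-\frac{d_j^2}2-\frac{b_j^2}{8\pi^2}\right),$$
*where $d/\sin2\pi d$ is read as $1/2\pi$ at $d=0$.*

Part (i) covers the Sobolev classes of GNZ. Part (ii) covers stationary invertible FARIMA processes with memory parameter $d$, and fractional Gaussian noise with $d=H-1/2$. For these,
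$$\kappa=\frac{d\tan\pi d}{\pi}-\frac{d^2}2,\qquad\text{so that}\qquad\kappa\ge1\iff|d|\ge0.4582\ldots$$
The transition also occurs for bounded $f$. If $f=e^b$ on $|\omega|<\omega_1$ and $f=1$ elsewhere, with $0<\omega_1<\pi$, then $\kappa=(\cosh b-1-b^2/4)/\pi^2$. The critical ratio of the two levels is $27.15\ldots$.

The seam of the circulant approximation can be hidden by a random rotation. Let $Q_{n,\tau}$ be the law of the vector $x$ indexed by $\mathbb Z/n\mathbb Z$ with $x(\tau+t)=y(t)$, $1\le t\le n$. Let $\bar Q_n$ be the average over $\tau$. Its covariance matrix $C_n$ is the circulant with entry $(1-k/n)\gamma(k)+(k/n)\gamma(n-k)$ at circular distance $k$. Put $\tilde P_n=N(0,C_n)$.

**Theorem 1.4.** *Let $f$ be regular and bounded away from $0$ and $\infty$. If $\kappa<1$, then $\bar Q_n$ is contiguous to $\tilde P_n$. If $\kappa\ge1$, then $\|\bar Q_n-\tilde P_n\|_{TV}\to1$. If $\kappa=0$, this distance tends to $0$, also when $C_n$ is replaced by the circulant $\tilde\Gamma_n$ of GNZ, which has entry $\gamma(k)$ at circular distance $k$.*

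For smooth $f$ one splice is invisible, and one may ask how many are needed. Let $\bar P_n^{\beta}$ be the law obtained by placing a splice at each $\tau<n$ independently with probability $n^{-\beta}$. Given the splices, the segments are independent and stationary with spectral density $f$.

**Theorem 1.5.** *Let $f$ be positive, nonconstant and infinitely differentiable on the circle, and let $0<\beta<1$. Then $\|\bar P_n^\beta-P_n\|_{TV}$ tends to $0$ if $\beta>\max(1/2,\rho)$, and to $1$ if $\beta<\max(1/2,\rho)$.*

Our tests and estimators use $f$; adaptation to unknown $f$ is not treated. We are not aware of earlier work on these questions. The following points describe the closest results.

**1.** *Information between past and future.* The mutual information between past and future is finite when $\sum|k|\gamma_{\log f}^2(k)<\infty$; see Ibragimov and Rozanov (1978). Norros and Saksman (2009) estimate angles and mutual information between intervals of fractional Brownian motion. These results concern a known position. The mutual information between two halves of the sample grows like $(w/2)\log n$, and for fractional noise $w/2<1/8$. The threshold is instead governed by the reversed divergence, called lautum information by Palomar and Verdú (2008). Evaluating it requires a trace involving $\Gamma_n^{-1}$ (Lemma 2.2).

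**2.** *Randomly started signals.* Davis and Monroe (1984) added a drift $c\sqrt{(t-U)^+}$, with $U$ uniform, to Brownian motion. They proved absolute continuity for $0<c<2$ and singularity for $c>\sqrt8$. Yaskov (2024) gives the complete answer and its relation to Gaussian multiplicative chaos. This is the nearest analogue of Theorem 1.1. From that theory we borrow the idea of a second moment truncated at all scales, as in Berestycki (2017). In our problem no signal is added, the log-likelihood ratios are quadratic, and a single likelihood ratio can have infinite variance. The truncation rests on the exact identity (2.8).

**3.** *Change points.* Work on changes in dependence, such as Picard (1985) and Arias-Castro, Bubeck, Lugosi and Verzelen (2018), concerns segments with different laws. Here all segments come from the same process.

**4.** *Sparse mixtures and the Whittle measure.* The two regimes of Theorem 1.5, and the sum and maximum tests used for them, parallel those for independent sparse mixtures in Donoho and Jin (2004) and Cai, Jeng and Jin (2011). Choudhuri, Ghosal and Roy (2004) proved contiguity of the Whittle measure for short memory, with no rotation. Theorem 1.4 allows jumps in $f$.

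**Relations between laws.** We use $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. Contiguity, written $Q_n\triangleleft P_n$, means that $P_n(A_n)\to0$ implies $Q_n(A_n)\to0$. It holds whenever the divergence $\mathrm{KL}(Q_n,P_n)=\int\log(dQ_n/dP_n)\,dQ_n$ is bounded. For matrices and operators, $\|A\|$ is the Hilbert–Schmidt norm and $|A|$ the operator norm. If $A,B$ are covariance matrices with eigenvalues in $[M^{-1},M]$, simultaneous diagonalization gives
$$\mathrm{KL}(N(0,A),N(0,B))\le C_M\|A-B\|^2. \tag{1.2}$$
The symbols $E,\operatorname{Var}$ refer to $P_n$, and $E_\tau,\operatorname{Var}_\tau$ to $P_{n,\tau}$. Constants $c,C$, and those implied by $O(1)$ and $\asymp$, never depend on $n$ or on positions in the sample.

## 2. The spliced Gaussian experiment

In Sections 2–5, $f$ is regular. By the definition of $\rho$,
$$(1-\rho)(\Gamma_a\oplus\Gamma_b)\le\Gamma_{a+b}\le(1+\rho)(\Gamma_a\oplus\Gamma_b). \tag{2.1}$$
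Let $S$ be a quadratic form in the data plus a constant. Under $P_n$ or $P_{n,\tau}$ it can be written as $\xi'A\xi+\text{const}$, with $\xi$ standard normal and $A$ symmetric. By (2.1), passing from one law to the other changes $\|A\|$ and $|A|$ by factors bounded in terms of $\rho$. The cumulant of order $r\ge2$ is $2^{r-1}(r-1)!\operatorname{tr}A^r$. Hence
$$\operatorname{Var}_\tau S\asymp\operatorname{Var}S,\qquad E_\tau(S-E_\tau S)^4\le15(\operatorname{Var}_\tau S)^2. \tag{2.2}$$

Let $\mathcal H$ be the Hilbert space spanned by the stationary sequence. Let $\mathcal H_{a,b}$ be the span of $y(t)$, $a<t\le b$, with orthogonal projection $\Pi_{a,b}$. Write $p(a,b)$ for the stationary density of these variables evaluated at the data, with $p(a,a)=1$. For $s\le a\le b\le u$ define
$$X(s,a,b,u)=\log\frac{p(s,b)\,p(a,u)}{p(s,u)\,p(a,b)} .$$

**Lemma 2.1.** *(i) Under $P_n$ there are independent standard normal $\xi_i,\zeta_i$ and numbers $0\le\rho_i\le\rho$ such that*
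$$X(s,a,b,u)=\tfrac12\sum_i\rho_i(\xi_i^2-\zeta_i^2)-I,$$
$$I=-\tfrac12\sum_i\log(1-\rho_i^2)=\tfrac12(D_{b-s}+D_{u-a}-D_{u-s}-D_{b-a}). \tag{2.3}$$
*In particular $Ee^X=1$ and $\operatorname{Var}X=\sum\rho_i^2\asymp I$.*

*(ii) If $0\le a\le a'\le b'\le b\le n$, then under $P_n$*
$$\operatorname{Cov}\big(X(0,a,b,n),X(0,a',b',n)\big)\le\operatorname{Var}X(0,a,b,n).$$

The proof is in the Appendix. To compute means under $P_{n,\tau}$ we need
$$T(a,b)=\operatorname{tr}\big[\Gamma_{a+b}^{-1}(\Gamma_a\oplus\Gamma_b)\big]-a-b .$$

**Lemma 2.2.** *Uniformly in $a,b\ge1$ we have $T(a,b)=v\log\min(a,b)+O(1)$.*

**Proof.** Under the isometry $y(t)\leftrightarrow e^{it\omega}$ into $L_2(f\,d\omega/2\pi)$, let $y^*(t)\in\mathcal H$ correspond to $e^{it\omega}/f$. Then $\langle y^*(s),y(t)\rangle=\delta_{st}$ and $\langle y^*(s),y^*(t)\rangle=\gamma_{1/f}(s-t)$. For finitely supported $\phi:\mathbb Z\to\mathbb R$ define
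$$M_\phi x=\sum_t\phi(t)\langle x,y^*(t)\rangle y(t),\qquad Y_\phi=M_\phi-M_\phi^*,\qquad\nu(t)=\phi(t)-\phi(t+1).$$
Thus $M_\phi y(t)=\phi(t)y(t)$. Truncating a linear combination of the $y(t)$ to a half-line increases its norm by at most the factor $(1-\rho^2)^{-1/2}$. Summation by parts gives $|M_\phi|\le C\sum|\nu(t)|$.

If $\phi$ is the indicator of an interval of length $k$, then
$$\|Y_\phi\|^2=2\operatorname{tr}M_\phi^*M_\phi-2\operatorname{tr}M_\phi^2=2V_k .$$
A general $\phi$ equals $\sum_t\nu(t)\mathbf 1_{(t_0,t]}$ for $t_0$ far to the left, and $\sum\nu(t)=0$. For such weights and any Hilbert space vectors $z_t$ we have $\|\sum\nu(t)z_t\|^2=-\frac12\sum\nu(s)\nu(t)\|z_s-z_t\|^2$. Therefore
$$\|Y_\phi\|^2=-\sum_{s,t}\nu(s)\nu(t)V_{|s-t|}.$$

Suppose that $\phi$ is supported in $[-2m,2m]$, that $|\nu(0)|\le1$, and that $|\nu(t)|\le C/m$ for $t\ne0$. Insert $V_k=v\log m+v\log((k+1)/m)+O(1)$. The constant $v\log m$ cancels, and $m^{-1}\sum_{k\le5m}|\log((k+1)/m)|$ is bounded. So all terms except $s=t=0$ contribute $O(1)$, and
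$$\|Y_\phi\|^2=\nu(0)^2\,v\log m+O(1). \tag{2.4}$$

By time reversal we may assume $b\le a$. Let $\psi_k$ equal $1$ on $[1,k]$, decrease linearly to $0$ at $2k$, and vanish elsewhere. Put $\phi=\psi_b$ and $\Pi=\Pi_{-a,b}$. The space $\mathcal H_{-a,b}$ is invariant under $M_\phi$. In the basis $y(t)$ the restriction has matrix $B=0_a\oplus I_b$, and its adjoint has matrix $\Gamma^{-1}B\Gamma$, where $\Gamma=\Gamma_{a+b}$. Since $\Gamma_a\oplus\Gamma_b=\Gamma-B\Gamma-\Gamma B+2B\Gamma B$,
$$\|\Pi Y_\phi\Pi\|^2=2\operatorname{tr}[\Gamma^{-1}B\Gamma B]-2b=T(a,b).$$
As $Y_\phi$ is antisymmetric, it follows that
$$0\le\|Y_\phi\|^2-T(a,b)\le2\|(1-\Pi)Y_\phi\|^2. \tag{2.5}$$
By (2.4), $\|Y_\phi\|^2=v\log b+O(1)$. It remains to bound the right side of (2.5), and we may assume $b\ge4$.

Let $m=\lfloor b/4\rfloor$ and $\psi=\psi_m$. Let $\chi(t)=\psi_{2m}(|t|)$ for $t\ne0$, and $\chi(0)=1$. Both functions are supported in $(-a,b]$, so $(1-\Pi)M_\psi=(1-\Pi)M_\chi=0$. Also $\psi\chi=\psi$, so $M_\psi^*=M_\chi^*M_\psi^*$. Hence
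$$(1-\Pi)Y_\psi=-(1-\Pi)M_\chi^*M_\psi^*=(1-\Pi)Y_\chi M_\psi^*,$$
and $\|(1-\Pi)Y_\phi\|\le\|Y_{\phi-\psi}\|+C\|Y_\chi\|$. Both $\phi-\psi$ and $\chi$ satisfy the conditions of (2.4) at scale $b$, with $\nu(0)=0$. The bound is therefore $O(1)$. ∎

In terms of the canonical correlations $\rho_i$ of two adjacent blocks of length $m$, we have $T(m,m)=2\sum\rho_i^2/(1-\rho_i^2)$. By (2.3) this lies between $4I$ and $4I/(1-\rho^2)$, where $I=(w/2)\log m+O(1)$. Thus
$$0\le2w\le v\le2w/(1-\rho^2). \tag{2.6}$$
The numbers $\kappa,v,w$ are therefore all zero or all positive.

Let $L_\tau=dP_{n,\tau}/dP_n$. Let $L_{\sigma,\tau}$ be the likelihood ratio for splices at both $\sigma$ and $\tau$, with $L_{\tau,\tau}=L_\tau$. For $a\le b$ put
$$R_{a,b}=R_{b,a}=\exp X(0,a,b,n),\qquad\text{and let}\qquad\Lambda_{\sigma,\tau}=L_\tau/R_{\sigma,\tau}. \tag{2.7}$$
Then $R_{\tau,\tau}=L_\tau$. Moreover $\log\Lambda_{\sigma,\tau}$ equals $X(\sigma,\tau,\tau,n)$ for $\sigma\le\tau$, and $X(0,\tau,\tau,\sigma)$ for $\sigma\ge\tau$. For $\sigma\le\tau$ we have $L_{\sigma,\tau}=p(0,\sigma)p(\sigma,\tau)p(\tau,n)/p(0,n)$, and multiplying out gives
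$$L_\sigma L_\tau=L_{\sigma,\tau}R_{\sigma,\tau}. \tag{2.8}$$

Let $B_\eta$ be the set of integers in $[\eta n,(1-\eta)n]$, where $0<\eta<1/2$ is fixed. The next result shows that $R_{\sigma,\tau}$ carries the evidence for a splice at scales above $|\sigma-\tau|$, and $\Lambda_{\sigma,\tau}$ the evidence at smaller scales.

**Proposition 2.3.** *Let $\tau\in B_\eta$. Let either*
$$X=\log R_{a,b},\qquad\ell=\log\frac{n+1}{b-a+1},\qquad0\le a\le\tau\le b\le n,$$
*or $X=\log\Lambda_{\sigma,\tau}$ and $\ell=\log(|\sigma-\tau|+1)$, $0\le\sigma\le n$. Then*
$$E_\tau X=\kappa\ell+O(1),\qquad\operatorname{Var}_\tau X\asymp\operatorname{Var}X\asymp I=w\ell/2+O(1).$$
*Only the $O(1)$ terms depend on $\eta$.*

**Proof.** The formula for $I=-EX$ follows from (2.3), since $D_k=w\log n+O(1)$ for $\eta n\le k\le n$. The variances follow from Lemma 2.1 and (2.2). Put $h_\tau(a,b)=\log\min(\tau-a,b-\tau)$ if $a<\tau<b$, and $h_\tau(a,b)=0$ otherwise. For every $\tau$ and every interval, Lemma 2.2 gives
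$$E_\tau\log p(a,b)-E\log p(a,b)=-\frac v2h_\tau(a,b)+O(1)\mathbf 1\{a<\tau<b\}. \tag{2.9}$$
In the first case,
$$E_\tau X-EX=\frac v2\big[h_\tau(0,n)+h_\tau(a,b)-h_\tau(0,b)-h_\tau(a,n)\big]+O(1).$$
Up to bounded errors, $h_\tau(0,n)=\log n$, $h_\tau(0,b)=\log(b-\tau+1)$ and $h_\tau(a,n)=\log(\tau-a+1)$, while $h_\tau(a,b)$ is the smaller of the last two. So the bracket is $\ell+O(1)$. In the second case the bracket is replaced by $h_\tau(\sigma,n)$ or $h_\tau(0,\sigma)$, which is again $\ell+O(1)$. ∎

Taking $a=b=\tau$ gives $\mathrm{KL}(P_{n,\tau},P_n)=\kappa\log n+O(1)$, as announced.

## 3. Upper bound for the total variation distance

Since $EL_{\sigma,\tau}=1$, identity (2.8) turns a pointwise bound for $R_{\sigma,\tau}$ into a bound for a mixed second moment. We first show that such a pointwise bound holds for all $\sigma$ at once, with high probability under $P_{n,\tau}$.

### 3.1 Truncation

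**Lemma 3.1.** *Given $\epsilon>0$ and $\eta$, there is $K$ with the following property. For all $n$ and all $\tau\in B_\eta$, the event $G_\tau$ that*
$$R_{\sigma,\tau}\le K\Big(\frac n{|\sigma-\tau|+1}\Big)^{\kappa+\epsilon}\quad\text{and}\quad\Lambda_{\sigma,\tau}\ge K^{-1}(|\sigma-\tau|+1)^{\kappa-\epsilon}\quad\text{for all }0\le\sigma\le n$$
*has $P_{n,\tau}(G_\tau)\ge1-\eta$.*

**Proof.** By time reversal it suffices to treat $\sigma=\tau-r$, $0\le r\le\tau$. Put $\lambda_r=\log\Lambda_{\tau-r,\tau}$. Then $e^{-\lambda_r}$ is the density of $P_n$ with respect to $P_{n,\tau}$ on the $\sigma$-field generated by $y(t)$, $\tau-r<t\le n$. It is thus a positive martingale in $r$ under $P_{n,\tau}$. For $r_j=2^j-1\le\tau$ let
$$W_j=\max_{r_j\le r\le\tau}(\lambda_{r_j}-\lambda_r).$$
Doob's inequality gives $P_{n,\tau}(W_j>x)\le e^{-x}$. For $r_j\le r<r_{j+1}$ we have, by (2.7),
$$\lambda_r\ge\lambda_{r_j}-W_j,\qquad\log R_{\tau-r,\tau}\le\log R_{\tau-r_j,\tau}+W_j. \tag{3.1}$$

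Let $X_j$ be either of the sequences $\lambda_{r_j}$ and $\log R_{\tau-r_j,\tau}$, and let $\ell_j$ be the corresponding value in Proposition 2.3. By that proposition and (2.2), for $x\ge1$,
$$P_{n,\tau}\Big(\max(|X_j-E_\tau X_j|,W_j)>\frac{\epsilon\ell_j}2+x\Big)\le\frac{C(1+\ell_j)^2}{(\ell_j+x)^4}+e^{-\epsilon\ell_j/2-x}.$$
The $\ell_j$ are nonnegative and spaced $\log2$ apart, so these bounds sum to $O(1/x)$. Fix $x$ large. Outside the exceptional events, (3.1) gives the claimed inequalities, because $E_\tau X_j=\kappa\ell_j+O(1)$ and $\ell$ varies by at most $\log2$ over $r_j\le r<r_{j+1}$. ∎

### 3.2 Contiguity

Let $\kappa<1$, and choose $\epsilon$ with $\theta=\kappa+\epsilon<1$. For an interval $U\subset B_\eta$ put
$$Z_U=\frac1n\sum_{\tau\in U}L_\tau\mathbf 1_{G_\tau}.$$
By (2.8) and Lemma 3.1,
$$EZ_U^2\le\frac K{n^2}\sum_{\sigma,\tau\in U}\Big(\frac n{|\sigma-\tau|+1}\Big)^\theta\le C_\eta\Big(\frac{|U|}n\Big)^{2-\theta}. \tag{3.2}$$
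For any events $A_n$ this yields
$$\bar P_n(A_n)\le3\eta+o(1)+E[Z_{B_\eta}\mathbf 1_{A_n}]\le3\eta+o(1)+(C_\eta P_n(A_n))^{1/2}.$$
Since $\eta$ is arbitrary, $\bar P_n\triangleleft P_n$. In particular the total variation distance cannot tend to $1$ along any subsequence.

**Proof of Theorem 1.2 (i).** Fix $\delta>0$ and divide $B_\eta$ into consecutive intervals $U_i$ of length $\lceil\delta n\rceil$, the last possibly shorter. For large $n$, the set $\{\tau:|\hat\tau-\tau|\le r_n\}$ meets at most two of them. Using $E\max_iZ_{U_i}\le(\sum_iEZ_{U_i}^2)^{1/2}$ and (3.2), we obtain
$$\Pr(|\hat\tau-\tau|\le r_n)\le3\eta+o(1)+2E\max_iZ_{U_i}\le3\eta+o(1)+C_\eta\delta^{(1-\theta)/2}.$$
Let $n\to\infty$, then $\delta\to0$, then $\eta\to0$. ∎

### 3.3 The case of finite information

**Proof of Theorem 1.1 (i).** By (2.6), $D_n$ is bounded. It is also nondecreasing: by Kolmogorov's formula, $D_{m+1}-D_m$ is the logarithm of the ratio of the prediction variances based on $m$ past values and on the whole past. So $D_n$ converges. Lemma 2.1 then shows that $R_{\sigma,\tau}\to1$ in $P_n$-probability, uniformly over $|\sigma-\tau|\ge\delta n$, for each $\delta>0$.

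Put $Z=n^{-1}\sum_{\tau\in B_\eta}L_\tau\mathbf 1\{L_\tau\le K\}$. By Proposition 2.3, $\log L_\tau$ has bounded mean and variance under $P_{n,\tau}$. We can thus fix $K$ with $EZ\ge1-3\eta-o(1)$. By (2.8), the product of the summands with indices $\sigma,\tau$ is at most
$$\min(K^2,L_{\sigma,\tau}R_{\sigma,\tau})\le(1+\delta)L_{\sigma,\tau}+K^2\mathbf 1\{R_{\sigma,\tau}>1+\delta\}.$$
Hence $\limsup EZ^2\le1+\delta+2\delta K^2$ for every $\delta$, and so $\limsup E(Z-1)^2\le6\eta$. Since $Z\le d\bar P_n/dP_n$, we have $\|\bar P_n-P_n\|_{TV}\le E(1-Z)^+$. Now let $\eta\to0$. ∎

## 4. Lower bound for the total variation distance

### 4.1 Nontrivial power

The following lemma completes the proof of Theorem 1.1 (ii).

**Lemma 4.1.** *If $\kappa>0$, then $\liminf\|\bar P_n-P_n\|_{TV}>0$.*

**Proof.** For $k\ge3$ let $t_i=\lfloor in/k\rfloor$ and
$$S=\sum_{i=1}^{k-2}X(0,t_i,t_{i+1},t_{i+2})=\sum_{i=0}^{k-2}\log p(t_i,t_{i+2})-\sum_{i=1}^{k-2}\log p(t_i,t_{i+1})-\log p(0,n).$$
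The indicators of the intervals $(a,b]$ on the right, taken with their signs, add up to zero. The total length of these intervals is at most $4n$. Also $\sum_\tau h_\tau(a,b)=m(\log m+O(1))$ for $m=b-a$. Writing $\bar E$ for expectation under $\bar P_n$ and averaging (2.9), we get for large $n$
$$\bar ES-ES=\frac v2\log k+O(1),$$
with a remainder bounded independently of $k$. Since $v>0$, we can fix $k$ so that this is at least $1$.

Each summand $X$ has $I=O(1)$. So $ES$, $\operatorname{Var}S$ and all $\operatorname{Var}_\tau S$ are bounded. In (2.9), subtract $\mathbf 1\{a<\tau\le b\}\log n$ from each $h_\tau(a,b)$; this does not change the signed sum. It follows that
$$|E_\tau S|\le C+C\log\frac n{1+\min_i|\tau-t_i|},$$
which has bounded mean square over $\tau$. Thus $\bar ES^2$ is bounded. The Cauchy–Schwarz inequality gives
$$1\le(\bar ES-ES)^2\le2(\bar ES^2+ES^2)\,\|\bar P_n-P_n\|_{TV}.\qquad∎$$

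### 4.2 A multiscale test

At $\kappa=1$ the mean evidence at each scale only matches the entropy of the position. We exploit its fluctuations at several widely separated scales.

**Proof of Theorem 1.1 (iii).** The points $\lfloor ln2^{-j}\rfloor$, $0\le l\le2^j$, divide $(0,n]$ into *cells of level $j$*. These partitions are nested. Fix $k\ge2$ and put $j_i=\lfloor(\log n)^{i/(k+1)}\rfloor$, $1\le i\le k$. Reject $P_n$ if
$$R_{a,b}\ge j_i2^{j_i}\quad\text{for some }i\text{ and some cell }(a,b]\text{ of level }j_i .$$
Since $ER_{a,b}=1$, the size of this test is at most $\sum_i1/j_i\to0$.

Take any sequence $\tau=\tau_n\in B_\eta$. Let $X_i=\log R_{a,b}$ for the cell of level $j_i$ containing $\tau$, and put $z_i=(X_i-E_\tau X_i)/\sqrt{j_i}$. As $\kappa\ge1$, Proposition 2.3 gives $E_\tau X_i\ge j_i\log2-O(1)$. So for large $n$ the test rejects whenever $\max_iz_i>1$.

Because $w>0$, the variances of the $z_i$ under $P_n$ eventually lie between two positive constants. By Lemma 2.1 (ii), their covariances for $i<i'$ are at most $C(j_i/j_{i'})^{1/2}\to0$. Applying (2.2) to $z_i$ and to $z_i-z_{i'}$, we find for large $n$
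$$\operatorname{Var}_\tau z_i\le C,\qquad\operatorname{Var}_\tau(z_i-z_{i'})\ge c\quad(i\ne i'), \tag{4.1}$$
where $c,C$ depend only on $f$.

By Lemma 2.1 (i) and (2.1), under $P_{n,\tau}$ each $z_i$ is a centered quadratic form in a standard normal vector, with operator norm $O(j_i^{-1/2})$. Hence all cumulants of order at least three of any linear combination of the $z_i$ tend to zero. Along any subsequence on which the covariance matrix converges, $(z_i)$ therefore converges in law to a centered Gaussian vector $(g_i)$ satisfying (4.1).

Sudakov's minoration (Ledoux and Talagrand (1991), Theorem 3.18) gives $E\max g_i\ge c\sqrt{\log k}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\max g_i\le C$. So for large $k$ the event $\max g_i\le1$ has probability at most $C/\log k$. As $\tau_n$ was arbitrary,
$$\liminf\|\bar P_n-P_n\|_{TV}\ge(1-2\eta)(1-C/\log k).$$
Let $k\to\infty$ and $\eta\to0$. ∎

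### 4.3 Locating the splice

**Proof of Theorem 1.2 (ii).** Divide the sample into $k$ blocks of nearly equal length. Given that $\tau$ lies in a block of length $m$, that block has law $\bar P_m$, and each other block has the stationary law. By Theorem 1.1 (iii) we can apply a consistent test to each block. With probability tending to $1$, only the block containing $\tau$ is rejected. Now let $k=k_n\to\infty$ slowly enough. ∎

**Proof of Theorem 1.2 (iii).** Choose $\epsilon$ with $\theta=\kappa-\epsilon>1$. By (2.7) and (2.8),
$$\frac{L_\sigma}{L_\tau}=\frac{L_{\sigma,\tau}}{L_\tau}\cdot\frac1{\Lambda_{\sigma,\tau}},\qquad E_\tau\frac{L_{\sigma,\tau}}{L_\tau}=1 .$$
If $\hat\tau$ maximizes $L_\sigma$ and $\tau\in B_\eta$, Lemma 3.1 gives
$$P_{n,\tau}(|\hat\tau-\tau|>r)\le\eta+\sum_{|\sigma-\tau|>r}E_\tau\Big[\frac{L_\sigma}{L_\tau}\mathbf 1_{G_\tau}\Big]\le\eta+CKr^{1-\theta}.$$
Average over $\tau$, and let $r\to\infty$ and then $\eta\to0$. ∎

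## 5. Random rotation and the periodic process

We prove Theorem 1.4 by winding a slightly longer series around the circle. Let $M^{-1}\le f\le M$ and
$$e_n^2=\sum_{k\ge1}\min(k^2/n,\,n)\,\gamma^2(k).$$

**Lemma 5.1.** *We have $e_n=O(1)$, and $e_n\to0$ if $\kappa=0$.*

**Proof.** The $y(t)$ now form a Riesz basis of $\mathcal H$, and $\langle Y_\phi y(s),y(t)\rangle=(\phi(s)-\phi(t))\gamma(s-t)$. Hence
$$\|Y_\phi\|^2\asymp\sum_{s,t}(\phi(s)-\phi(t))^2\gamma^2(s-t).$$
For $\phi(t)=(1-|t|/n)^+$ the right side is of order $e_n^2$, and the left side is bounded by (2.4). For $\phi=\mathbf 1_{(0,n]}$ we get $V_n\asymp\sum_{k\ge1}\min(k,n)\gamma^2(k)$. So $\kappa=0$ implies $\sum_{k\ge1}k\gamma^2(k)<\infty$, and then $e_n\to0$ by dominated convergence. ∎

Fix $0<\eta\le1/8$. Put $m=\lfloor\eta n\rfloor$, $N=n+m$ and $U=\{2m,\dots,n-m\}$. Let $\phi(t)$ equal $\sin(\pi t/2m)$ on $[0,m]$, equal $1$ on $[m,n]$, equal $\cos(\pi(t-n)/2m)$ on $[n,N]$, and vanish elsewhere. Define $F:\mathbb R^N\to\mathbb R^{\mathbb Z/n\mathbb Z}$ by
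$$(Fy)(t)=\sum_j\phi(t+jn)\,y(t+jn).$$
Since $\sum_j\phi^2(t+jn)=1$, we have $FF'=I_n$. Write $FP$ for the image of a law $P$.

**Lemma 5.2.** *For $\tau\in U$, both $\mathrm{KL}(FP_N,\tilde P_n)$ and $\mathrm{KL}(Q_{n,\tau},FP_{N,\tau})$ are at most $C_\eta e_n^2$.*

**Proof.** All four covariance matrices have eigenvalues in $[M^{-1},M]$. For $0\le k\le n/2$ put
$$r_k=\frac km|\gamma(k)|+|\gamma(n-k)|+|\gamma(n+k)|.$$
Then $n\sum_kr_k^2\le C_\eta e_n^2$. By (1.2), it suffices to show that the entries at sites $t,t+k$ differ by $O(r_k)$.

Under $FP_N$ the entry is $\gamma(k)\sum_j\phi(t+jn)\phi(t+k+jn)$ plus bounded multiples of $\gamma(n\pm k)$. The sum differs from $1$ by
$$\tfrac12\sum_j\big(\phi(t+jn)-\phi(t+k+jn)\big)^2=O(k/m).$$
So the entry is $\gamma(k)+O(r_k)$, as is that of $C_n$.

Now compare $FP_{N,\tau}$ with $Q_{n,\tau}$. If $k\ge m$, both entries are $O(r_k)$. If $k<m$ and the arc from $t$ to $t+k$ avoids the bond $(\tau,\tau+1)$, both are $\gamma(k)+O(r_k)$. If $k<m$ and the arc contains that bond, both sites lie in $(m,n)$, and the entries are $0$ and $\gamma(n-k)$. ∎

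**Proof of Theorem 1.4.** Let $\bar Q_U$ and $\bar P_U$ be the averages of $Q_{n,\tau}$ and $P_{N,\tau}$ over $\tau\in U$. By convexity, $\mathrm{KL}(\bar Q_U,F\bar P_U)\le C_\eta e_n^2$.

Let $\kappa<1$. Since $\bar P_U\le2\bar P_N$, Theorem 1.1 gives
$$\bar Q_U\triangleleft F\bar P_U\triangleleft FP_N\triangleleft\tilde P_n .$$
Two rotations of $U$ cover the circle and $\tilde P_n$ is rotation invariant, so $\bar Q_n\triangleleft\tilde P_n$.

Let $\kappa=0$. The same chain, with Pinsker's inequality and Theorem 1.1 (i), gives $\|\bar Q_n-\tilde P_n\|_{TV}\le C\eta+o(1)$ for every $\eta$. The entries of $C_n-\tilde\Gamma_n$ are $O(r_k)$, so $\|C_n-\tilde\Gamma_n\|\to0$. By (1.2) we may replace $C_n$ by $\tilde\Gamma_n$.

Let $\kappa\ge1$, and restrict the data to the sites $1,\dots,n'$, where $n'=\lfloor n/2\rfloor$. There the covariances of $\tilde P_n$ differ from those of $P_{n'}$ by $O(r_k)$. The same holds for $Q_{n,\tau}$ and $P_{n',\tau}$ when $\tau\le n'$. The divergences are thus bounded. By convexity and contiguity, a consistent test of $P_{n'}$ against $\bar P_{n'}$ is also consistent for $\tilde P_n$ against the average of $Q_{n,\tau}$ over $\tau\le n'$. Apply it to three arcs covering the circle, and reject if any of the three tests rejects. ∎

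## 6. Many splices

We prove Theorem 1.5. Put $\varepsilon=n^{-\beta}$, let $A$ be the random set of splices, and let $P_A$ be the conditional law of the data. For any spectral density,
$$1-\rho=\inf\frac{\|x+x'\|^2}{\|x\|^2+\|x'\|^2}, \tag{6.1}$$
where $x$ ranges over the span of the past and $x'$ over that of the future. Hence $1-\rho\ge\inf f/\sup f$, and $\rho$ is continuous under uniform convergence of $\log f$.

### 6.1 Detection

Let $\beta<1/2$, and choose $h\ge1$ with $\gamma(h)\ne0$. Under $P_n$ and under every $P_A$, the statistic $\sum_{t\le n-h}y(t)y(t+h)$ has variance $O(n)$. Its means under the two laws differ by at least $(|A|-h)|\gamma(h)|$. Since $|A|\sim n^{1-\beta}\gg\sqrt n$ in probability, this gives a consistent test.

Let $\beta<\rho$. For some $h$ there are unit vectors $x\in\mathcal H_{-h,0}$ and $x'\in\mathcal H_{0,h}$ with correlation $\rho'>\beta$. Let $z_t$ be the linear statistic $(x-x')/\sqrt2$ shifted by $t$, for $h\le t\le n-h$. Fix $c$ with $1-\rho'<c<1-\beta$. Under $P_n$ each $z_t$ has variance $1-\rho'$, so $\max z_t<\sqrt{2c\log n}$ with probability tending to $1$.

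All but $O_P(1+n\varepsilon^2)$ splices have two adjacent segments of length at least $h$. Keep every second such splice. Under $P_A$ the corresponding $z_\tau$ are independent standard normal, and their number is of order $n^{1-\beta}$. Their maximum exceeds $\sqrt{2c\log n}$ with probability tending to $1$.

### 6.2 Approximation in total variation

Let $\beta>\max(1/2,\rho)$. Choose $q$ with $1/\beta<q<\min(2,1/\rho)$. Let $m=\lceil n^\delta\rceil$, with $\delta>0$ so small that $mn\varepsilon^q\to0$.

Let $1/f_m$ be the Fourier partial sum of order $m$ of $1/f$. By smoothness, $n\|f-f_m\|_\infty^2\to0$ and $f_m\to f$ in $C^1$. By (1.2), replacing $f$ by $f_m$ changes $P_n$ and all $P_A$ by $o(1)$ in total variation, uniformly in $A$. We make this replacement.

We have $\rho(f_m)\to\rho$, and $\sup_kD_k(f_m)$ is bounded by (7.2). So in Lemma 2.1 (i), applied to $\log L_\tau$, the sum $\sum\rho_i^2$ is bounded and $q\rho_i$ stays away from $1$. Thus
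$$EL_\tau^q=\prod_i(1-\rho_i^2)^{q/2}(1-q^2\rho_i^2)^{-1/2}\le C. \tag{6.2}$$

The sequence is now autoregressive of order at most $m$. Write $L_\tau$ as a product of ratios of one-step conditional densities. Only the factors with $\tau<t\le\tau+m$ can differ from $1$. Hence $L_\tau$ depends only on $y(t)$, $t\le\tau+m$, and has conditional mean $1$ given $y(t)$, $t\le\tau$. Also $dP_A/dP_n=\prod_{\tau\in A}L_\tau$ whenever the points of $A$ are at least $m$ apart.

Put $u_\tau=\varepsilon(L_\tau-1)$ and $\pi_\tau=\varepsilon L_\tau/(1+u_\tau)\in[0,1]$. Summing over such separated sets $A$ only, and using a union bound over close pairs, we get
$$\frac{d\bar P_n^\beta}{dP_n}\ge\prod_\tau(1+u_\tau)\sum_{A\text{ separated}}\ \prod_{\tau\in A}\pi_\tau\prod_{\tau\notin A}(1-\pi_\tau)\ge\Big(1-m\sum_\tau\pi_\tau^2\Big)\prod_\tau(1+u_\tau).$$
Since $\pi_\tau^2\le(2\varepsilon L_\tau)^q$ for large $n$, (6.2) shows that $m\sum\pi_\tau^2$ and $\sum|u_\tau|^q$ tend to zero in mean.

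Along each residue class modulo $m$, the $u_\tau$ are martingale differences. For martingale differences and $1\le q\le2$, the $q$th absolute moment of the sum is at most twice the sum of the $q$th absolute moments (von Bahr and Esseen (1965)). Therefore $E|\sum u_\tau|^q\le Cm^{q-1}n\varepsilon^q\to0$.

Finally, $|\log(1+u)-u|\le C|u|^q$ for $u\ge-1/2$. So the lower bound for the likelihood ratio tends to $1$ in $P_n$-probability, and
$$\|\bar P_n^\beta-P_n\|_{TV}=E\big(1-d\bar P^\beta_n/dP_n\big)^+\to0.\qquad∎$$

## 7. Appendix: canonical correlations and Toeplitz asymptotics

### 7.1 Proof of Lemma 2.1

(i) The variable $e^X$ is the product of the conditional densities of the blocks $(s,a]$ and $(b,u]$ given $(a,b]$, divided by their joint conditional density. Let $(U_i,U_i')$ be the canonical pairs of the spaces $\mathcal H_{s,b}\ominus\mathcal H_{a,b}$ and $\mathcal H_{a,u}\ominus\mathcal H_{a,b}$, with correlations $\rho_i$. An element of the first space is $U=x-\Pi_{a,b}x$ with $x\in\mathcal H_{s,a}$, and
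$$\operatorname{dist}^2(U,\mathcal H_{a,u})=\operatorname{dist}^2(x,\mathcal H_{a,u})\ge(1-\rho^2)\|x\|^2\ge(1-\rho^2)\|U\|^2 .$$
Hence $\rho_i\le\rho$. Put
$$\xi_i=\frac{U_i-U_i'}{\sqrt{2(1-\rho_i)}},\qquad\zeta_i=\frac{U_i+U_i'}{\sqrt{2(1+\rho_i)}}.$$
These are independent standard normal, and $U_i^2+U_i'^2=(1-\rho_i)\xi_i^2+(1+\rho_i)\zeta_i^2$. So the $i$th pair contributes $\frac12\rho_i(\xi_i^2-\zeta_i^2)+\frac12\log(1-\rho_i^2)$ to $X$. Computing $EX$ directly from the four Gaussian densities gives the second expression for $I$.

(ii) Up to an additive constant, $X(0,a,b,n)=\frac12\langle A\xi,\xi\rangle$, where $\xi$ is a standard normal vector in $\mathcal H_{0,n}$ and
$$A=\Pi_{0,n}+\Pi_{a,b}-\Pi_{0,b}-\Pi_{a,n}.$$
Define $\tilde A$ likewise from $a',b'$. The covariance is $\frac12\operatorname{tr}A\tilde A$. Since $\operatorname{tr}A=0$ and $A\Pi_{a',b'}=0$,
$$\operatorname{tr}A\tilde A=\operatorname{tr}[(\Pi_{a,n}-\Pi_{a,b})\Pi_{0,b'}]+\operatorname{tr}[(\Pi_{0,b}-\Pi_{a,b})\Pi_{a',n}].$$
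Both differences of projections are nonnegative. The right side is therefore largest when $b'=b$ and $a'=a$. ∎

### 7.2 Proof of Proposition 1.3

The function $\Phi(\omega)=(2\pi)^{-1}\int f(x+\omega)/f(x)\,dx-1$ is integrable and even, and $\Phi+1$ has Fourier coefficients $\gamma_f(k)\gamma_{1/f}(k)$. Averaging $\Phi(\omega)$ and $\Phi(-\omega)$, and using Fejér's kernel, we obtain
$$\Phi(\omega)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\cosh\log\frac{f(x+\omega)}{f(x)}-1\Big)dx,\qquad V_n=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sin^2(n\omega/2)}{\sin^2(\omega/2)}\Phi(\omega)\,d\omega. \tag{7.1}$$

(i) Here $\rho<1$ by (6.1). If $f\ge M^{-1}$, the integrand defining $\Phi$ is at most $M^2(f(x+\omega)-f(x))^2/2$, and Parseval's identity bounds $V_n$. Both $D_n(f)$ and $D_n(1/f)$ are nonnegative by Kolmogorov's formula. Their sum is $\log\det[\Gamma_n(f)\Gamma_n(1/f)]\le V_n$. Thus
$$0\le D_n\le V_n\le CM^2\sum_k|k|\gamma^2(k). \tag{7.2}$$

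(ii) By Helson and Szegő (1960) and Hunt, Muckenhoupt and Wheeden (1973), $\rho<1$ if and only if the product of the averages of $f$ and of $1/f$ over an arc is bounded over all arcs. This holds for (1.1) because $|2d_j|<1$.

For the determinant we use Theorem 1.1 of Deift, Its and Krasovsky (2014), with their parameters $\alpha_j=-d_j$, $\beta_j=ib_j/2\pi$ and $V=g$. For these values their smoothness condition is $s>1$, and the theorem states that
$$\det\Gamma_n=(c+o(1))\,e^{n\gamma_g(0)}\,n^{\sum(\alpha_j^2-\beta_j^2)}$$
with a constant $c\neq0$. As $\gamma_g(0)=\gamma_{\log f}(0)$, we get $w=\sum(d_j^2+b_j^2/4\pi^2)$.

It remains to find $v$. Near $x=0$, $\log f(\omega_j+x)$ differs by a Lipschitz function from
$$\vartheta_j(x)=-2d_j\log|x|+\tfrac12b_j\operatorname{sgn}x,$$
and away from the $\omega_j$ the function $\log f$ is Lipschitz. For small $\omega>0$ write $\Delta=\vartheta_j(x+\omega)-\vartheta_j(x)$. Then
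$$|\cosh(\Delta+O(\omega))-\cosh\Delta|\le C\omega|\sinh\Delta|+C\omega^2\cosh\Delta .$$
Here $\Delta$ depends only on $x/\omega$, $\cosh\Delta$ is locally integrable, and $\Delta=O(\omega/|x|)$ for $|x|>2\omega$. So the error integrates to $O(\omega^2\log(1/\omega))$ over a fixed neighborhood of $0$. Outside that neighborhood, $\cosh\Delta-1$ integrates to $O(\omega^2)$. Rescaling $x$ by $\omega$ gives
$$\Phi(\omega)=\frac{\omega}{2\pi}\sum_jc_j+O\Big(\omega^2\log\frac1\omega\Big),\qquad c_j=\int_{\mathbb R}\big[\cosh(\vartheta_j(x+1)-\vartheta_j(x))-1\big]dx .$$
By (7.1), $V_n=\pi^{-2}\big(\sum_jc_j\big)\log n+O(1)$.

Put $a=2d_j$. By the beta integral, the interval $(-1,0)$ contributes $(\pi a/\sin\pi a)\cosh b_j-1$ to $c_j$. The two remaining half-lines contribute equally. Substituting $u=\log(1+1/x)$ on $(0,\infty)$ and integrating by parts, each contributes
$$\int_0^\infty\frac{a\sinh au}{e^u-1}\,du=\frac12-\frac{\pi a}2\cot\pi a .$$
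Hence $c_j=\pi a(\cosh b_j-\cos\pi a)/\sin\pi a$, and the formula for $\kappa=(v-w)/2$ follows. ∎

**Remark 7.1.** Fractional Gaussian noise has the form (1.1) with $J=1$, $\omega_1=b_1=0$, $d_1=H-1/2$ and
$$e^{g(\omega)}=c_H|1-e^{i\omega}|^{2H+1}\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-2H-1}.$$
This function is positive and smooth away from $0$. Near $0$ it is a smooth function plus $|\omega|^{2H+1}$ times a smooth function. Its Fourier coefficients are therefore $O(|k|^{-2H-2})$. By the Wiener–Lévy theorem for weighted algebras, $g$ satisfies the required condition for $1<s<1+2H$.
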